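# Worst-Case Number of Newton Iterations in One Implicit Time Step of a Differential Linear Complementarity System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xiang introduced a generalized Newton method for the implicit time-stepping of differential linear complementarity systems. They proved superlinear convergence for P-matrices and Z-matrices under the same step size condition $3h\kappa<1$. We determine, up to constant factors, how many iterations the method can need under this condition to solve one time step exactly, in terms of the number $n$ of complementarity variables. For P-matrices the worst case lies between $2^{n-2}+1$ and $2^n$, however small $h\kappa$ is required to be. The lower bound comes from an explicit passive system with one state variable. For odd $n\ge5$ we also construct a single system with a symmetric positive definite matrix that needs more than $2^{(n-3)/2}/\log_2(6/h)$ iterations at every time step, for every $h<1/6$. Both examples are very ill-conditioned, and we show that this is unavoidable. For Z-matrices, if the constraints are feasible on a specified ball around the starting point, $9n+2$ iterations suffice regardless of conditioning, and $n+2$ suffice when $11h\kappa<1$. For M-matrices the worst case is exactly $n+1$.

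**Keywords:** differential linear complementarity system, generalized Newton method, finite termination, exponential lower bound, P-matrix, Z-matrix.

**AMS Subject Classifications:** 90C33, 65K15, 90C60

## 1 Introduction

Let $A\in R^{m\times m}$, $B\in R^{m\times n}$, $N\in R^{n\times m}$ and $M\in R^{n\times n}$, and let $f,g$ be Lipschitz functions of time. The associated differential linear complementarity system (DLCS) is

$$
\begin{aligned}
&\dot x(t)=Ax(t)+By(t)+f(t),\qquad x(0)=x_0,\\
&0\le y(t)\perp Nx(t)+g(t)+My(t)\ge0 .
\end{aligned}\tag{1.1}
$$

We write LCP$(q,M)$ for the problem $0\le y\perp q+My\ge0$ and consider two classes of matrices [5].

- If $M$ is a *P-matrix* (all principal minors are positive), the LCP has a unique solution $y(q)$ for each $q$.
- If $M$ is a *Z-matrix* (all off-diagonal entries are nonpositive) and $\{y\ge0\mid q+My\ge0\}$ is nonempty, this set has a least element. That element solves the LCP, and we denote it by $y(q)$.

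A matrix in both classes is an *M-matrix*.

One implicit Euler step of length $h$, from the state $x^{h,i}$ at time $t_i=ih$, requires a zero of

$$
F(u)=u-x^{h,i}-h\,[Au+By(q(u))+f(t_{i+1})],\qquad q(u)=Nu+g(t_{i+1}).\tag{1.2}
$$

Put $J(q)=\{j\mid y_j(q)>0\}$. When $M_{J,J}$ is nonsingular, let $G_J$ be the $n\times n$ matrix with block $M_{J,J}^{-1}$ in position $(J,J)$ and zeros elsewhere, with $G_\emptyset=0$. The generalized Newton method of Chen and Xiang [4] is

$$
u^0=x^{h,i},\qquad u^{k+1}=u^k-V_k^{-1}F(u^k),\qquad V_k=I-h(A-BG_{J_k}N),\tag{1.3}
$$

where $J_k=J(q(u^k))$. Each iteration solves one LCP and one linear system. The step size is governed by

$$
\mathcal L=\max\{\|G_J\|\mid M_{J,J}\text{ nonsingular}\},\qquad \kappa=\|A\|+\mathcal L\|B\|\|N\|,
$$

with all norms taken to be maximum norms.

**Assumption A.** $M$ is a P-matrix or a Z-matrix, $3h\kappa<1$, and LCP$(q(u),M)$ is feasible at $u^0$ and whenever $\|u-u^0\|\le\|F(u^0)\|/(1-3h\kappa)$.

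Feasibility is automatic for P-matrices. The ball is the one that contains the iterates in the proof of [4, Theorem 3.2], except that we measure its radius by the actual residual at $u^0$.

That theorem gives superlinear convergence for both classes. Since $F$ is piecewise linear, the iterates in fact reach the zero $u^*$; see [7, 9] for results of this type. Superlinear convergence therefore leaves open the cost of a time step, which is

$$
K=\min\{k\mid u^k=u^*\}.
$$

Every $V_k$ is within $h\kappa$ of the identity, so one might expect a small value of $h\kappa$ to make $K$ polynomial in $n$. We show that this is true for Z-matrices and false for P-matrices. Under Assumption A, and for $n\geq 2$, the worst-case value of $K$ satisfies the following bounds.

| Class of $M$ | Lower bound | Upper bound |
|---|---|---|
| M-matrix | $n+1$ | $n+1$ |
| Z-matrix | $n+1$ | $9n+2$, and $n+2$ if $11h\kappa<1$ |
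| P-matrix | $2^{n-2}+1$ | $2^n$ |

The lower bounds hold with $m=1$ and arbitrarily small $h\kappa$. The upper bounds hold for all $m$, with no sign conditions on $A$, $B$ or $N$.

In Section 2, we collect properties of $y(q)$ and prove an inequality for least-element solutions that involves no condition number. In Section 3, we derive the upper bounds. For Z-matrices, the closest earlier result is that of Sun and Yang [15], who prove global and finite convergence of a generalized Newton method under suitable conditions. Radons and Rump [14], extending [9], bound the Newton iterations for $z-S|z|=b$ by $n+1$ under conditions such as $\|S\|_\infty<1/2$. There the nonsmooth term acts componentwise, whereas (1.2) contains the solution map of a coupled LCP. Our counting argument follows the elimination principle used for Markov decision processes and games by Ye [16] and by Hansen, Miltersen and Zwick [11].

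In Section 4, we construct the exponential examples. Exponentially long pivoting paths for LCPs go back to Murty [13] and, for symmetric positive definite matrices, to Fathi [6]. Chen and Xia [3] recently obtained such paths for a single-pivot rule under a small-norm condition. A long path is not enough here. Method (1.3) contracts the error by a factor $O(h\kappa)$, so the pieces it visits must lie at exponentially many different scales.

We produce these scales with a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [2]; see also Kaibel and Pashkovich [12]. As in the lower bound for interior point methods in [1], the data span a doubly exponential range. The iteration counts are thus exponential in the dimension, not in the bit length. Both examples have $A=0$, $B=N^T$ and $M$ positive semidefinite, so they are passive in the sense of [10].

Throughout, $e$ is the vector of ones, $\mathcal B(u,r)$ is the closed ball in the maximum norm, and $|\cdot|$ is the Euclidean norm. The vector $z|_S$ agrees with $z$ on the index set $S$ and is zero elsewhere. Arithmetic is exact.

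## 2 Basic solutions and the function $y(q)$

Let $\mathcal R$ be the convex cone of all $q$ for which LCP$(q,M)$ is feasible, and put $w(q)=q+My(q)$. In both classes, $M_{J(q),J(q)}$ is nonsingular and

$$
y(q)=-G_{J(q)}q,\qquad \|y(p)-y(q)\|\le\mathcal L\|p-q\|\qquad(p,q\in\mathcal R);\tag{2.1}
$$

see [4, Corollary 2.1, Theorems 2.2 and 2.3].

Set $P_J=I-G_JM$. The columns of $P_J$ indexed by $J$ vanish, and so do the columns of $G_J$ indexed by its complement. For all $z,p\in R^n$,

$$
z+G_Jp=P_Jz+G_J(Mz+p).\tag{2.2}
$$

In particular, the error made by using the basis $J$ at $p\in\mathcal R$ is

$$
\Delta_J(p):=y(p)+G_Jp=P_Jy(p)+G_Jw(p).\tag{2.3}
$$

If $J=J(q)$, then $\Delta_J(p)=y(p)-y(q)+G_J(p-q)$, and hence

$$
\|\Delta_{J(q)}(p)\|\le2\mathcal L\|p-q\|.\tag{2.4}
$$

### 2.1 P-matrix

The next lemma controls $\mathcal L$ in our examples. In this lemma and in Section 4, coordinates are numbered from $0$, and $e_0$ is the first unit vector.

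**Lemma 2.1** *Let $M^0$ be a P-matrix with $z^TM^0z\ge z_0^2$ for all $z$, and let $G_J^0$ be its matrices $G_J$. Then $0\le(G^0_J)_{00}\le1$ for every $J$. There is a positive diagonal matrix $D$ with $D_{00}=1$ such that $M=DM^0D$ has $\mathcal L\le2$. Passing from LCP$(q,M^0)$ to LCP$(Dq,M)$ leaves $y_0$, the support of $y$, and all the numbers $(G_J)_{00}$ unchanged.*

**Proof:** For $z=G^0_Je_0$ we have $z_0=z^TM^0z\ge z_0^2$, which proves the first assertion.

Take $D=\mathrm{diag}(1,W,\dots,W)$. Then $G_J=D^{-1}G_J^0D^{-1}$, and every entry except $(G_J)_{00}$ tends to zero as $W\to\infty$. So $\mathcal L\le2$ for large $W$. Finally, $y$ solves LCP$(Dq,M)$ exactly when $Dy$ solves LCP$(q,M^0)$. ■

### 2.2 Z-matrix

The following facts are known; see [4, 5, 15]. We include a short proof.

**Lemma 2.2** *Let $M$ be a Z-matrix.*

(i) *If $q\in\mathcal R$ and $J=J(q)$, then $G_J\ge0$, $P_J\ge0$ and $\Delta_J\ge0$ on $\mathcal R$.*

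(ii) *Each component of $y$ is convex on $\mathcal R$.*

(iii) *If $p\in\mathcal R$ and $p'\ge p$, then $p'\in\mathcal R$, $y(p')\le y(p)$ and $w(p')\ge w(p)$.*

**Proof:** (i) We may assume $J\neq\emptyset$. Write $M_{J,J}=cI-Q$ with $Q\ge0$. Suppose the spectral radius of $Q$ is at least $c$. A nonnegative Perron vector, extended by zeros, gives $z\ne0$ supported in $J$ with $z\ge0$ and $Mz\le0$. Then $y(q)-\epsilon z$ is feasible for small $\epsilon>0$, contrary to minimality. Hence the spectral radius is less than $c$, and $G_J\ge0$.

The only nonzero blocks of $P_J$ are $-M_{J,J}^{-1}M_{J,J^c}$ and an identity matrix, so $P_J\ge0$. Now (2.3) gives $\Delta_J\ge0$.

(ii) By (i) and (2.1), $y(p)$ is the componentwise maximum of the linear functions $-G_{J(q)}p$, $q\in\mathcal R$.

(iii) The vector $y(p)$ is feasible for $p'$, so $y(p')\le y(p)$. If $w_j(p)>0$, then $y_j(p)=y_j(p')=0$, and the signs of the off-diagonal entries give $w_j(p')\ge w_j(p)$. If $w_j(p)=0$, this inequality is trivial. ■

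The next lemma is the key to the linear upper bound. It says that the indices whose status changes close to $\bar q$ contribute little to $\Delta_J(\bar q)$, even when the basis $J$ comes from a distant point.

**Lemma 2.3** *Let $M$ be a Z-matrix. Suppose that $q$, $\bar q+\xi$ and $\bar q-\xi$ belong to $\mathcal R$, with $\|q-\bar q\|\le\delta$ and $\|\xi\|\le\delta$. Let $J=J(q)$, $0<\theta\le1$ and*

$$
p=\bar q+\theta\xi,\qquad S_1=\{j\mid y_j(p)=0\},\qquad S_2=\{j\mid w_j(p)=0\}.
$$

*Then, with $\bar y=y(\bar q)$ and $\bar w=w(\bar q)$,*

$$
P_J\,\bar y|_{S_1}\le4\theta\mathcal L\delta\,e,\qquad G_J\,\bar w|_{S_2}\le4\theta\mathcal L\delta\,e .
$$

**Proof:** We have $\bar q=\frac1{1+\theta}p+\frac\theta{1+\theta}(\bar q-\xi)$. Convexity gives $\bar y|_{S_1}\le\theta\,y(\bar q-\xi)$. By (2.3) and (2.4),

$$
P_J\,\bar y|_{S_1}\le\theta\,\Delta_J(\bar q-\xi)\le4\theta\mathcal L\delta\,e .
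$$

The function $w$ need not be convex, so the second inequality needs another argument. Put

$$
\hat q=\bar q+\xi,\qquad \tilde q=\bar q+\delta e,\qquad \hat y=\bar y+\theta^{-1}(y(p)-\bar y),\qquad z=\max(\hat y,y(\tilde q)).
$$

Convexity gives $\hat y\le y(\hat q)$, and $\tilde q\ge\hat q$ gives $y(\tilde q)\le y(\hat q)$. Thus

$$
y(\tilde q)\le z\le y(\hat q),\qquad M\hat y+\hat q=\bar w+\theta^{-1}(w(p)-\bar w).\tag{2.5}
$$

We claim that

$$
Mz+\hat q\le w(\tilde q)-\theta^{-1}\bar w|_{S_2}.\tag{2.6}
$$

We use the fact that $z\ge z'$ and $z_j=z_j'$ imply $(Mz)_j\le(Mz')_j$.

*Case 1: $j\in S_2$ and $\bar w_j>0$.* Then $\bar y_j=0$, and $y_j(\tilde q)=0$ because $\tilde q\ge\bar q$. Also $\hat y_j\ge0$, so $z_j=\hat y_j$. By (2.5) and Lemma 2.2(iii),

$$
(Mz+\hat q)_j\le\bar w_j-\theta^{-1}\bar w_j\le w_j(\tilde q)-\theta^{-1}\bar w_j .
$$

*Case 2: any other $j$.* We must show $(Mz+\hat q)_j\le w_j(\tilde q)$. If $z_j=y_j(\tilde q)$, this follows from $\hat q\le\tilde q$. Otherwise $z_j=\hat y_j>0$. Since $\theta\le1$, this forces $y_j(p)>0$ and hence $w_j(p)=0$. Then (2.5) gives $(Mz+\hat q)_j\le(1-\theta^{-1})\bar w_j\le0$.

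This proves (2.6). Combining it with (2.2), (2.3) and (2.5), we obtain

$$
\begin{aligned}
z+G_J\hat q&\le P_Jy(\hat q)+G_Jw(\tilde q)-\theta^{-1}G_J\,\bar w|_{S_2}\\
&\le\Delta_J(\hat q)+\Delta_J(\tilde q)-\theta^{-1}G_J\,\bar w|_{S_2}.
\end{aligned}
$$

Using $z\ge y(\tilde q)$ and $G_Jq=-y(q)$, we conclude that

$$
\theta^{-1}G_J\,\bar w|_{S_2}\le y(\hat q)+G_J\tilde q=y(\hat q)-y(q)+G_J(\tilde q-q)\le4\mathcal L\delta\,e .
$$

■

## 3 Upper bounds for the generalized Newton method

Assumption A is in force throughout this section. Put

$$
\eta=h\kappa,\qquad \rho=\frac{2\eta}{1-\eta}<1 .
$$

By (2.1), iteration (1.3) is equivalent to

$$
u^{k+1}=x^{h,i}+h\,[Au^{k+1}-BG_{J_k}q(u^{k+1})+f(t_{i+1})].\tag{3.1}
$$

We first record the usual contraction estimate; compare [4, 9].

**Lemma 3.1** *The function $F$ has a unique zero $u^*$, and (1.3) is well defined. With $r_k=\|u^k-u^*\|$, $q^*=q(u^*)$ and $\Delta_k=\Delta_{J_k}(q^*)$, we have*

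$$
r_{k+1}\le\frac{h\|B\|}{1-\eta}\|\Delta_k\|\le\rho\,r_k.\tag{3.2}
$$

*Moreover, $q(u)\in\mathcal R$ for all $u\in\mathcal B(u^*,r_1)$.*

**Proof:** By (2.1), the map $u\mapsto u-F(u)$ is an $\eta$-contraction on its domain. It maps $\mathcal B(u^0,\gamma)$ into itself for $\gamma=\|F(u^0)\|/(1-\eta)$. Hence $u^*$ exists, is unique, and satisfies $r_0\le\gamma$. Since $(1+\rho)/(1-\eta)\le1/(1-3\eta)$, the ball $\mathcal B(u^*,\rho r_0)$ lies in the ball of Assumption A.

If $q(u^k)\in\mathcal R$, then $\|V_k-I\|\le\eta$. Subtracting the equation for $u^*$ from (3.1) gives

$$
V_k(u^{k+1}-u^*)=-hB\Delta_k .
$$

Together with (2.4), this yields (3.2). By induction, all iterates after $u^0$ lie in $\mathcal B(u^*,\rho r_0)$. ■

Write $q^k=q(u^k)$, $y^*=y(q^*)$ and $w^*=w(q^*)$. The set of *wrong indices* at iteration $k$ is

$$
E_k=\{j\notin J_k\mid y_j^*>0\}\cup\{j\in J_k\mid w_j^*>0\}.
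$$

By (2.3),

$$
\Delta_k=P_{J_k}\,y^*|_{E_k}+G_{J_k}\,w^*|_{E_k}.\tag{3.3}
$$

Complementarity also shows that, for $j\in E_l$,

$$
y_j^*>0\ \Rightarrow\ y_j(q^l)=0,\qquad w_j^*>0\ \Rightarrow\ w_j(q^l)=0.\tag{3.4}
$$

**Lemma 3.2** *Let $k_0\ge0$ and $s\ge1$ be integers. Suppose that, for every $k\ge k_0$, the inclusion*

$$
E_k\subseteq\bigcup_{l\ge k+s}E_l\tag{3.5}
$$

*implies $r_{k+1}=0$. Then $K\le k_0+sn+1$.*

**Proof:** Otherwise (3.5) fails for each $k=k_0,k_0+s,\dots,k_0+ns$. Each of these $n+1$ iterations has a wrong index that is wrong at none of the later ones. These indices are distinct, which is impossible. ■

**Theorem 3.1** *Under Assumption A, $K\le2^n$. Moreover, let $\chi=\mathcal L\|M\|$, and let $s$ be a positive integer with $(1+\chi)\rho^s<1$. Then $K\le sn+1$.*

**Proof:** By (3.2), the points $u^1,\dots,u^K$ are distinct. By (3.1), $J_k$ determines $u^{k+1}$. Hence $J_0,\dots,J_{K-1}$ are distinct, and $K\le2^n$.

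Next, $\|P_{J_k}\|\le1+\chi$, and $w$ is Lipschitz with constant $1+\chi$. If (3.5) holds, then (3.4) gives, for $j\in E_k$,

$$
y_j^*\le\mathcal L\|N\|r_{k+s},\qquad w_j^*\le(1+\chi)\|N\|r_{k+s}.
$$

So $\|\Delta_k\|\le2(1+\chi)\mathcal L\|N\|r_{k+s}$ by (3.3). From (3.2) we get $r_{k+1}\le(1+\chi)\rho^sr_{k+1}$, and hence $r_{k+1}=0$. Lemma 3.2 applies with $k_0=0$. ■

For Z-matrices the dependence on $\chi$ can be removed.

**Theorem 3.2** *Suppose that Assumption A holds and $M$ is a Z-matrix. Then*

(i) *$K\le9n+2$;*

(ii) *$K\le n+2$ if $11h\kappa<1$;*

(iii) *$K\le n+1$ if $M$ is an M-matrix.*

**Proof:** Let $l>k\ge1$. If $r_l>0$, apply Lemma 2.3 with

$$
q=q^k,\qquad\bar q=q^*,\qquad\delta=\|N\|r_k,\qquad\theta=r_l/r_k,\qquad\xi=\theta^{-1}N(u^l-u^*).
$$

Then $p=q^l$. The vectors $q^*\pm\xi$ are images under $q(\cdot)$ of points of $\mathcal B(u^*,r_k)$, so they belong to $\mathcal R$. In view of (3.4), the lemma gives

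$$
0\le P_{J_k}\,y^*|_{E_l}+G_{J_k}\,w^*|_{E_l}\le8\mathcal L\|N\|r_l\,e .
$$

This also holds when $r_l=0$, because then $E_l=\emptyset$. All terms in (3.3) are nonnegative. Summing over $l$ and using (3.2), we see that for $k\ge1$ the inclusion (3.5) implies

$$
r_{k+1}\le4\rho\sum_{l\ge k+s}r_l.\tag{3.6}
$$

(i) Let $\omega_k$ be the diameter of $\{u^l\mid l\ge k\}$, so that $r_k\le\omega_k\le2r_k$. Put $z^l=-G_{J_l}q^{l+1}$. By Lemma 2.2(i), $z^l\le y(q^{l+1})$. Hence, for $l,l'\ge k$,

$$
z^l-z^{l'}\le y(q^{l+1})-y(q^{l'})+G_{J_{l'}}(q^{l'+1}-q^{l'})\le2\mathcal L\|N\|\omega_k\,e .
$$

The same bound holds with $l$ and $l'$ exchanged. By (3.1),

$$
u^{l+1}-u^{l'+1}=hA(u^{l+1}-u^{l'+1})+hB(z^l-z^{l'}),
$$

so $\omega_{k+1}\le2\eta\,\omega_k\le\frac23\omega_k$. It follows that

$$
\sum_{l\ge k+9}r_l\le3\omega_{k+9}\le6\,(2/3)^8\,r_{k+1}.
$$

Since $24\,(2/3)^8<1$, inequality (3.6) with $s=9$ forces $r_{k+1}=0$. Apply Lemma 3.2 with $k_0=1$.

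(ii) Here $\rho<1/5$. For $s=1$, the right-hand side of (3.6) is at most $\frac{4\rho}{1-\rho}r_{k+1}$, and $\frac{4\rho}{1-\rho}<1$. Again apply Lemma 3.2 with $k_0=1$.

(iii) Now $\mathcal R=R^n$. Let $v=M^{-1}e\ge0$. Then $\|v\|\le\mathcal L$, and $v-G_Jе=P_Jv\ge0$ for every set $J=J(q)$.

Assume (3.5) with $s=1$ for some $k\ge0$. Put $J=J_k$, $\delta=\|N\|r_{k+1}$ and $p=q^*-\delta e$. Every $q'\in\{q^*\}\cup\{q^l\mid l>k\}$ satisfies $p\le q'\le p+2\delta e$.

If $j\in J$, then (3.4) and (3.5) show that $w_j(q')=0$ for one such $q'$. By Lemma 2.2(iii), $w_j(p)=0$. If $j\notin J$, then $y_j(q')=0$ for one such $q'$, and $\Delta_{J(p)}(q')\ge0$ gives

$$
y_j(p)\le\big(G_{J(p)}(q'-p)\big)_j\le2\delta v_j .
$$

Therefore $\Delta_J(p)=P_Jy(p)\le2\delta(v-G_Je)$. Since $y^*\le y(p)$,

$$
0\le\Delta_k\le\Delta_J(p)+\delta G_Je\le2\delta v .
$$

By (3.2), $r_{k+1}\le\rho r_{k+1}$, so $r_{k+1}=0$. Apply Lemma 3.2 with $k_0=0$. ■

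**Example 3.1** The bound $n+1$ is attained for every $0<h<1/3$. Put $b_j=(h/(2n))^j$ and take

$$
m=1,\quad A=0,\quad B=-\tfrac1ne^T,\quad N=-e,\quad M=I,\quad g_j\equiv b_j,\quad f\equiv-\tfrac1h,\quad x_0=1.
$$

Then $\kappa=1$. At the first time step,

$$
F(u)=u+\frac hn\sum_{j=1}^n\max(u-b_j,0),\qquad u^*=0 .
$$

If $k<n$ and $J_k=\{k+1,\dots,n\}$, as is the case for $k=0$, then

$$
u^{k+1}=\frac{h\sum_{j=k+1}^nb_j}{n+h(n-k)}\in(b_{k+2},b_{k+1}).
$$

Each iteration thus removes exactly one index, and $u^n>0$. Hence $K=n+1$.

## 4 Lower bounds for P-matrix DLCS

Fix an integer $d\ge1$ and a number $0<\lambda<1$. For $j=1,\dots,d$, define

$$
a_j=\lambda^{2^j-1},\qquad \Phi_j(\alpha,\beta)=(\beta/a_j,\ a_j\alpha).
$$

The map $\Phi_j$ is a reflection that fixes the line $\beta=a_j\alpha$ and preserves the product $\alpha\beta$. Given $I\subseteq\{1,\dots,d\}$ and $(\alpha_0,\beta_0)\in R^2$, let

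$$
(\alpha_j,\beta_j)=\begin{cases}\Phi_j(\alpha_{j-1},\beta_{j-1}),&j\in I,\\(\alpha_{j-1},\beta_{j-1}),&j\notin I.\end{cases}\tag{4.1}
$$

In either case, the numbers $\mu_j=\alpha_j-\alpha_{j-1}$ and $\nu_j=\beta_{j-1}/a_j-\alpha_j$ satisfy

$$
\beta_j=\beta_{j-1}-a_j\mu_j=a_j(\alpha_{j-1}+\nu_j).\tag{4.2}
$$

The next lemma shows that these $d$ reflections generate $2^d$ scales.

**Lemma 4.1** *For every integer $0\le l<2^d$ there is a set $I=I_l$ with the following properties.*

(i) *For all $(\alpha_0,\beta_0)$, the pair $(\alpha_d,\beta_d)$ equals $(\lambda^{-l}\alpha_0,\lambda^l\beta_0)$ if $l$ is even, and $(\lambda^{-l}\beta_0,\lambda^l\alpha_0)$ if $l$ is odd.*

(ii) *If $\alpha_0=\beta_0>0$, then $\mu_j>0=\nu_j$ for $j\in I$, and $\nu_j>0=\mu_j$ for $j\notin I$.*

**Proof:** Put $l_d=l$ and $l_{j-1}=\min(l_j,\,2^j-1-l_j)$. Then $0\le l_j<2^j$ for all $j$, and in particular $l_0=0$. Let $I=\{j\mid l_{j-1}\ne l_j\}$.

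For $j\in I$, the number $l_j=2^j-1-l_{j-1}$ has parity opposite to that of $l_{j-1}$, and

$$
\Phi_j(\lambda^{-l_{j-1}}\alpha,\lambda^{l_{j-1}}\beta)=(\lambda^{-l_j}\beta,\lambda^{l_j}\alpha).
$$

By induction, the formula in (i) holds at each stage $j$, with $l_j$ in place of $l$.

If $\alpha_0=\beta_0>0$, then

$$
\beta_{j-1}/\alpha_{j-1}=\lambda^{2l_{j-1}}\ge\lambda^{2^j-2}>a_j .
$$

Thus $\mu_j+\nu_j=\beta_{j-1}/a_j-\alpha_{j-1}>0$. By (4.1), $\nu_j=0$ for $j\in I$ and $\mu_j=0$ otherwise. This proves (ii). ■

We can now show that the method may visit a quarter of all complementary bases.

**Theorem 4.1** *For every $n\ge2$ and $0<h<1/6$, there is a DLCS with $m=1$, $A=0$, $B=N^T$, constant $f$ and $g$, and a positive semidefinite P-matrix $M\in R^{n\times n}$, such that $\kappa\le2$ and, at the first time step,*

$$
F(u^k)=(3+2h)\left(\frac h{3(1+h)}\right)^k\quad(0\le k<2^{n-2}),\qquad K\ge2^{n-2}+1 .
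$$

**Proof:** Let $d=n-1$ and define $\lambda>0$ by $3\lambda^2=h/(1+h)$. Let $S\in R^{d\times d}$ be the skew-symmetric matrix with $S_{ij}=a_i$ for $i<j$. Put

$$
M^0=\begin{pmatrix}1&-e^T\\ e&ee^T+S\end{pmatrix},\qquad g^0=(1,\,-1-a_1,\dots,-1-a_d)^T .
$$

To any $y=(y_0,\dots,y_d)$ associate the numbers

$$
\alpha_j=1-\sum_{i>j}y_i\quad(0\le j\le d),\qquad\beta_0=y_0-\alpha_0,\qquad\beta_j=\beta_{j-1}-a_jy_j\quad(1\le j\le d).\tag{4.3}
$$

Direct substitution shows that $w=M^0y+g^0-ue_0$ has components

$$
w_0=y_0+\alpha_0-u,\qquad w_j=\beta_{j-1}-a_j\alpha_j\quad(1\le j\le d).\tag{4.4}
$$

*Step 1: $M^0$ is a P-matrix.* We have

$$
z^TM^0z=z_0^2+\Big(\sum_{j\ge1}z_j\Big)^2 .
$$

So $M^0$ is positive semidefinite, and its principal minors are nonnegative.

Suppose $z$ is supported in $J$ and $(M^0z)_J=0$. Then $z_j(M^0z)_j=0$ for each $j$, so $z_0=0$ and $\sum_{j\ge1}z_j=0$. If $z\ne0$, let $j$ be its first nonzero position. Then

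$$
(M^0z)_j=a_j\sum_{i>j}z_i=-a_jz_j\ne0,
$$

a contradiction. Hence no principal minor vanishes.

*Step 2: the system.* Take $D$ from Lemma 2.1, and set

$$
M=DM^0D,\quad N=-e_0,\quad B=N^T,\quad A=0,\quad g\equiv Dg^0,\quad f\equiv-3/h,\quad x_0=3 .
$$

Then $\kappa=\mathcal L\le2$. By that lemma, we may compute the iterates from LCP$(g^0-ue_0,M^0)$. Writing $y_0(u)$ for the first component of its solution, we have

$$
F(u)=u+h\,y_0(u).
$$

*Step 3: the basis at $u=3\lambda^l$.* Let $l$ be even with $0\le l<2^d$. Run (4.1) with $I=I_l$ and $\alpha_0=\beta_0=\lambda^l$. Then $\alpha_d=1$. Put $y_0=2\lambda^l$ and $y_j=\mu_j$ for $j\ge1$. By (4.2), the numbers in (4.3) coincide with those produced by (4.1).

Hence (4.4) gives $w_0=0$ and $w_j=a_j\nu_j$. By Lemma 4.1(ii), $y$ solves the LCP and has support $J=\{0\}\cup I_l$. In particular,

$$
F(3\lambda^l)=(3+2h)\lambda^l .
$$

*Step 4: the Newton step.* For arbitrary $u$, consider the basic solution for this $J$, defined by $w_j=0$ on $J$ and $y_j=0$ off $J$. By (4.3) and (4.4), its pairs $(\alpha_j,\beta_j)$ satisfy (4.1) with $I=I_l$.

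Since $l$ is even and $\alpha_d=1$, Lemma 4.1(i) gives $\alpha_0=\lambda^l$, whatever the value of $u$. The equation $w_0=0$ then gives $y_0=u-\lambda^l$. By (3.1), the iterate following $3\lambda^l$ solves $u+h(u-\lambda^l)=0$. It therefore equals

$$
\frac h{1+h}\lambda^l=3\lambda^{l+2}.
$$

Starting from $u^0=3$, we obtain $u^k=3\lambda^{2k}$ for $0\le k\le2^{d-1}=2^{n-2}$. None of these points is a zero of $F$, because $F(u)\ge u$. ■

**Remark 4.1** The LCP solutions in Step 3 are strictly complementary. Thus $F$ is differentiable at these iterates, and no other choice of generalized Jacobian would change the steps. By continuity, the bound on $K$ survives sufficiently small perturbations of the data. In particular, it holds for the positive definite matrix $M+\epsilon I$ when $\epsilon>0$ is small.

The matrix in Theorem 4.1 is nonsymmetric and depends on $h$. By roughly doubling the number of variables we can remove both features. The idea is to build a function whose secant slopes from the origin are near $1/2$ over many scales, while every one of its linear pieces has slope near $0$ or $1$.

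**Theorem 4.2** *Let $d\ge1$ and $n=2d+3$. There is a DLCS with $m=1$, $A=0$, $B=N^T$, constant $f$, affine $g$, a symmetric positive definite $M\in R^{n\times n}$ and $\kappa\le2$ that has the following property. For every $0<h<1/6$, at every time step,*

$$
|u^k-u^*|\ge h\,(h/6)^k\qquad\text{for }0\le k\le\frac{2^d}{\log_2(6/h)}.
$$

*In particular, $K>2^d/\log_2(6/h)$.*

**Proof:** Take $\lambda=1/2$. Write $z=(z_0,z')\in R^n$ with $z'=(z_+,z_-,\mu_1,\nu_1,\dots,\mu_d,\nu_d)$. Define linear forms in $z$ by

$$
\alpha_0=\beta_0=z_++z_-,\qquad\alpha_j=\alpha_{j-1}+\mu_j,\qquad\beta_j=a_j(\alpha_{j-1}+\nu_j).
$$

Let $c(z)=Cz-b$ be the affine map with components

$$
c_0=z_0-2-z_++z_-,\qquad c_j=\beta_{j-1}-\beta_j-a_j\mu_j\quad(1\le j\le d),\qquad c_{d+1}=\alpha_d-1 .
$$

Expanding the products gives

$$
\alpha_j\beta_j=\alpha_{j-1}\beta_{j-1}+a_j\mu_j\nu_j-\alpha_{j-1}c_j\qquad(1\le j\le d).\tag{4.5}
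$$

For $v\in R$ and $\epsilon>0$, put

$$
\Theta_v(z)=(z_0-2-v)^2+\beta_d+\epsilon^{-2}|c(z)|^2+\epsilon|z'|^2 .
$$

Then $\frac12\nabla\Theta_v(z)=M^0z+g^0-ve_0$ for a fixed vector $g^0$, where $M^0$ is symmetric and

$$
z^TM^0z=z_0^2+\epsilon^{-2}|Cz|^2+\epsilon|z'|^2 .
$$

Thus $M^0$ is positive definite. The solution $z(v)$ of LCP$(g^0-ve_0,M^0)$ is the unique minimizer of $\Theta_v$ over $z\ge0$. Let $Y(v)=z_0(v)-2$. Below, $\epsilon$ is sufficiently small in terms of $d$ alone, and the constants in $O(\epsilon)$ depend only on $d$.

*Step 1: values of $Y$.* We show that

$$
Y(0)=0,\qquad\tfrac13\le Y(v)/v\le\tfrac23\quad\text{for }2a_d\le|v|\le1.\tag{4.6}
$$

For each $0\le l<2^d$, Lemma 4.1 and (4.2) provide $\mu,\nu\ge0$ with

$$
\alpha_0=\beta_0=2^{-l},\qquad c_1=\dots=c_{d+1}=0,\qquad\beta_d=4^{-l}.
$$

Let $2a_d\le|v|\le1$. A convex combination for two consecutive values of $l$ has $\alpha_0=|v|/2$. It satisfies $\beta_d\le\frac98\alpha_0^2$, because the chord of $\alpha^2$ over $[\tau,2\tau]$ is $3\tau\alpha-2\tau^2\le\frac98\alpha^2$. Complete it by $z_\pm=\max(\pm v/2,0)$ and $z_0=2+v/2$. The resulting point $\bar z\ge0$ has $c(\bar z)=0$ and

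$$
\Theta_v(\bar z)\le\tfrac{17}{32}v^2+O(\epsilon)\le1 .
$$

At the minimizer we therefore have $|c|\le\epsilon$, $0\le\beta_d\le1$ and $0\le\alpha_j\le\alpha_d\le1+\epsilon$. Summing (4.5) and using $|\alpha_d-1|\le\epsilon$ and $|Y(v)|\le\alpha_0+\epsilon$, we get

$$
\beta_d\ge\alpha_0^2-O(\epsilon)\ge Y(v)^2-O(\epsilon).
$$

Hence $(Y(v)-v)^2+Y(v)^2\le\frac{17}{32}v^2+O(\epsilon)$, that is,

$$
(Y(v)-v/2)^2\le v^2/64+O(\epsilon).
$$

Since $|v|\ge2a_d$, the right-hand side is at most $v^2/36$ for small $\epsilon$. This proves the inequalities in (4.6).

The point $\bar z$ constructed for $v=1$ also has $\Theta_0(\bar z)\le1$, so $|Y(0)|\le1$. The substitution $(z_0,z_+,z_-)\mapsto(4-z_0,z_-,z_+)$ preserves $\Theta_0$ and keeps $z(0)$ nonnegative. Uniqueness of the minimizer gives $Y(0)=0$.

*Step 2: slopes of $Y$.* Let $\sigma_J=(G_J^0)_{00}$. We show that

$$
\sigma_J\in[0,\tfrac1{12}]\cup[\tfrac{11}{12},1]\qquad\text{for every }J.\tag{4.7}
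$$

If $0\notin J$, then $\sigma_J=0$. Otherwise, since $M^0$ is symmetric positive definite,

$$
1/\sigma_J=\min\{z^TM^0z\mid z_0=1,\ z\text{ supported in }J\}.
$$

If one of these vectors satisfies $Cz=0$, the minimum lies between $1$ and $1+O(\epsilon)$. If none does, their images under $C$ form an affine subspace at positive distance from the origin, and the minimum tends to infinity as $\epsilon\to0$. There are finitely many sets $J$, so (4.7) follows.

*Step 3: the iteration.* Fix $\epsilon$ such that (4.6) and (4.7) hold. Take $D$ from Lemma 2.1 and set

$$
M=DM^0D,\quad N=-e_0,\quad B=N^T,\quad A=0,\quad g(t)=Dg^0+te_0,\quad f\equiv3,\quad x_0=0 .
$$

Then $\kappa\le2$, and (1.1) becomes $\dot x=1-Y(x-t)$. If $x^{h,i}=t_i$, then

$$
F(u)=v+hY(v),\qquad v=u-t_{i+1}.
$$

Its unique zero is $v=0$. By induction, $x^{h,i}=t_i$ for all $i$, and each time step starts from $v^0=-h$. The iteration reads

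$$
v^{k+1}=\frac{h\,(\sigma_{J_k}v^k-Y(v^k))}{1+h\sigma_{J_k}} .
$$

By (4.6) and (4.7),

$$
\frac h6|v^k|\le|v^{k+1}|\le\frac{2h}3|v^k|\qquad\text{whenever }2a_d\le|v^k|\le1 .\tag{4.8}
$$

If $(k+1)\log_2(6/h)\le2^d$, then $h(h/6)^k\ge6\cdot2^{-2^d}>2a_d$. The assertion now follows from (4.8) by induction on $k$. ■

**Remark 4.2** By Theorem 3.1, any example satisfying Assumption A with $\rho>0$ has

$$
\log(1+\mathcal L\|M\|)\ge\Big(\frac{K-1}n-1\Big)\log\frac1\rho .
$$

When $h\kappa$ is bounded away from $1/3$, exponentially many iterations therefore require a doubly exponential condition number. Our examples concern exact termination and the onset of superlinear convergence. They are consistent with (3.2), by which a fixed tolerance is reached quickly.

## Final Remark

The convergence theorem of [4] treats P-matrices and Z-matrices alike, but it can be strengthened to a polynomial iteration bound only for the second class. For Z-matrices, Assumption A gives termination in $O(n)$ iterations, and this order is optimal. For P-matrices, and hence for the larger class of nondegenerate matrices in [4], no smallness condition on $h\kappa$ improves the bound $2^n$ by more than a factor of four. The residual can decrease at a constant ratio for exponentially many steps.

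We have not determined whether the coefficient $9$ in Theorem 3.2(i) can be replaced by $1$. For symmetric positive definite matrices, the base of the exponential is shown only to lie between $\sqrt2$ and $2$.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2(2018), 140-178.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26(2001), 193-205.

[3] C. Chen and Y. Xia, *Linear flip complexity of the Gauss-Southwell rule for absolute value equations*, arXiv:2609.12763, 2026.

[4] X. Chen and S. Xiang, *Newton iterations in implicit time-stepping scheme for differential linear complementarity systems*, Math. Program., Ser. A, 138(2013), 579-606.

[5] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, MA, 1992.

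[6] Y. Fathi, *Computational complexity of LCPs associated with positive definite symmetric matrices*, Math. Program., 17(1979), 335-344.

[7] A. Fischer and C. Kanzow, *On finite termination of an iterative method for linear complementarity problems*, Math. Program., 74(1996), 279-292.

[8] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., 58(1993), 353-367.

[9] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, *Solving piecewise linear systems in abs-normal form*, Linear Algebra Appl., 471(2015), 500-530.

[10] L. Han, A. Tiwari, M.K. Camlibel and J.-S. Pang, *Convergence of time-stepping schemes for passive and extended linear complementarity systems*, SIAM J. Numer. Anal., 47(2009), 3768-3796.

[11] T.D. Hansen, P.B. Miltersen and U. Zwick, *Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor*, J. ACM, 60(2013), Article 1.

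[12] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, in Integer Programming and Combinatorial Optimization, LNCS 6655, Springer, 2011, 287-300.

[13] K.G. Murty, *Computational complexity of complementary pivot methods*, Math. Program. Study, 7(1978), 61-73.

[14] M. Radons and S.M. Rump, *Convergence results for some piecewise linear solvers*, arXiv:2012.02520, 2020.

[15] Z. Sun and X. Yang, *A generalized Newton method for a class of discrete-time linear complementarity systems*, European J. Oper. Res., 286(2020), 39-48.

[16] Y. Ye, *The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate*, Math. Oper. Res., 36(2011), 593-603.
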